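\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\newcommand{\tX}{\widetilde X}
\newcommand{\bM}{\bar M}
\newcommand{\hu}{\widehat u}
\newcommand{\hOmega}{\widehat\Omega}
\newcommand{\htau}{\widehat\tau}

\title{Variance Estimation for Two-Way Fixed-Effect Specifications\\ at Arbitrary Saturation}
\author{Claude}
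\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When fixed effects use up a non-vanishing share of the degrees of freedom, HC2 converges to a mixture of the true score variance and a cross-leverage variance. We show that in two-way designs, iterating the HC2 correction removes the second component at a geometric rate, for every treatment vector and every pattern of heteroskedasticity. The rate is controlled by an observable number $\gamma$ computed from leave-two-out leverages. Our main inequality places the smallest eigenvalue of the entrywise square of the residual maker between $c\gamma^9$ and $2\gamma$, with $c$ an absolute constant, once observations whose residuals always agree up to sign are merged. This gives a necessary and sufficient form of the eigenvalue condition of Cattaneo, Jansson and Newey, for which only sufficient conditions were known. For $\gamma$ bounded away from zero, the resulting estimator attains the minimax rate in each design, and its $t$-test is asymptotically exact whenever the variance can be estimated consistently at all. Leverage may be non-uniform and may tend to one. The condition on $\gamma$ cannot be dropped, and the conclusion fails with three fixed-effect dimensions.
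\end{abstract}

\section{Introduction}\label{sec-intro}

Worker--firm and student--teacher regressions often contain nearly as many fixed effects (FE) as observations. Each residual then mixes the errors of many observations, and a robust standard error built from squared residuals mixes their variances. Halkiewicz (2026a) describes the outcome when the FE share of the sample size tends to $\rho<1$ and all leverages are close to $\rho$. His main theorem gives HC0, HC1, HC2 and HC3 the limits $(1-\rho)\omega^2_{\rm eff}$, $\omega^2_{\rm eff}$, $\omega^2_{\rm eff}$ and $\omega^2_{\rm eff}/(1-\rho)$, where
\[
\omega^2_{\rm eff}=(1-\rho)\,\omega^2+\rho\,\mu .
\]
Here $\omega^2$ is the target and $\mu$ averages the variances of neighboring observations. HC2 is therefore exact under the balance condition $\mu=\omega^2$, which restricts the unknown variances. Uniform leverage is also restrictive, since matched data sets are sparse and uneven.

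For two-way designs we replace both requirements by one condition on the FE layout. Call two observations \emph{twins} if their FE residuals agree up to sign whatever the outcome, as happens for a worker who is observed exactly twice. Delete one observation, and ask how many residual degrees of freedom remain in any other class of twins. The \emph{separation} $\gamma\in(0,1]$ is the smallest answer. If there are no twins, $1-\gamma$ is the largest leverage that can arise after one observation is deleted. We obtain three results.

First, HC2 is the initial member of a sequence $\hOmega_1,\hOmega_2,\dots,\hOmega_\infty$ whose cross-leverage bias decays like $\exp(-c\gamma^9k)$, while its sampling error is bounded uniformly in $k$ (Theorem~\ref{thm-main}). The case $k=1$ returns the limits above. For large $k$ the limit is $\omega^2$ itself. Neither uniform leverage, nor balance, nor $\rho<1$ is needed. The fixed effects are unrestricted and the treatment need not be random, so deterministic policy indicators are covered.

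Second, separation determines how well the squared residuals can be unmixed. Let $M$ be the FE residual maker and $M\circ M$ its entrywise square. After twins are merged, the smallest eigenvalue of this matrix lies between $c\gamma^9$ and $2\gamma$ in every two-way design (Theorem~\ref{thm-gap}). The constant does not depend on the sample size, the cell sizes or the lengths of cycles in the network. This inequality is the main new step.

Third, the hypotheses cannot be discarded (Proposition~\ref{prop-lower}). For $\gamma$ bounded away from zero, no estimator has a faster rate, in any design and for any treatment. There is a two-way design with exactly uniform leverage and $\gamma\to0$ in which no estimator is consistent. There is also a three-way design with $\gamma\ge1/6$ in which none is.

\paragraph{Related literature.}
The endpoint $\hOmega_\infty$ is the minimum norm quadratic unbiased estimator (MINQUE) of Hartley, Rao and Kiefer (1969) and Rao (1970). Iterated bias correction of sandwich estimators goes back to Cribari-Neto, Ferrari and Cordeiro (2000). We claim no novelty for the estimators. Stock and Watson (2008) treat one-way panels. Cattaneo, Jansson and Newey (2018) expand the whole HC family under general leverage, and prove consistency of $\hOmega_\infty$ when maximal leverage stays below $1/2$. Verdier (2020) verifies that bound for two-way designs that contain large enough balanced subpanels.

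The closest work is Jing and Mikusheva (2026). They prove consistency when the nonzero eigenvalues of $M\circ M$ are bounded away from zero, and they raise the question of when this holds in sparse unbalanced panels. Their Theorem~2 shows that it holds if every observation lies in a fully observed $3\times3$ subpanel. Theorem~\ref{thm-gap} answers the question for all two-way designs, including networks that have no $2\times2$ subpanel. The leave-out estimators of Kline, Saggio and S{\o}lvsten (2020) and Jochmans (2022) allow any leverage bounded away from one. They are not invariant to the fixed effects, however, and their guarantees restrict the size of those effects. Chen (2026) studies which covariance functionals are identified from residuals.

The proof borrows several ideas. Kline, Saggio and S{\o}lvsten (2020) estimate an error variance from two edge-disjoint paths. That the eigenvalue in Theorem~\ref{thm-gap} is nonzero is known in tropical geometry (Caporaso and Viviani, 2010; Brown, 2023, Proposition~12.2). We use the path-switching argument of Karlin and McGregor (1959) and Lindstr\"om (1973). To control overlaps between paths we adapt the localization of electrical flows, due to Schild, Rao and Srivastava (2018), following the heat-kernel method of Gurel-Gurevich, Nachmias and Sachdeva (2026). For network descriptions of two-way designs see Jochmans and Weidner (2019) and Halkiewicz (2026b).

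Section~\ref{sec-setup} introduces the model and its network. Section~\ref{sec-var} states and proves the two theorems. Section~\ref{sec-designs} bounds $\gamma$ in concrete designs and gives the impossibility results. Section~\ref{sec-disc} lists what remains open.

\section{Setup and Design Geometry}\label{sec-setup}

\subsection{Model and target}

We condition throughout on a treatment vector $X\in\R^n$ and a matrix $D$ of FE dummies, and consider
\[
Y=X\beta_0+D\alpha+u ,
\]
with $\alpha$ unrestricted. The design is \emph{two-way} if $D$ consists of the dummies of two factors, which we call workers and firms. Repeated matches are allowed. A one-way design is the case of a single firm.

Let $M$ be the orthogonal projection onto $\ker D'$, let $r$ be its rank, and put $\rho_n=1-r/n$. The FE leverage is $h_i=1-M_{ii}$. Observations with $h_i=1$ have zero rows in $M$ and affect none of the statistics below, so we discard them. Write
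\[
\tX=MX,\qquad \htau^2=\|\tX\|^2>0,\qquad \widehat\beta=\tX'Y/\htau^2,\qquad \hu=M(Y-X\widehat\beta).
\]

\begin{assumption}\label{ass}
The errors $u_i$ are independent, with mean zero, variances $\sigma_i^2$, and $\E u_i^4\le\nu^2$.
\end{assumption}

The target is the score variance $\Omega=\sum_i\tX_i^2\sigma_i^2$, so that $\Var(\widehat\beta)=\Omega/\htau^4$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a matrix $B$, we write $|B|$ for its entrywise absolute value, $\|B\|_F$ for its Frobenius norm, and $\|B\|_q$ for the $\ell^q$ norm of its singular values. Coordinate vectors are denoted $e_a$.

\subsection{Twin classes and the network of a two-way design}

Observations $i$ and $j$ are \emph{twins} if $Me_i=\pm Me_j$. We index the equivalence classes by $a,b,\dots$ and write $\ell_a$ for their sizes. Choose a representative of each class, and let $\epsilon_i=\pm1$ be the sign relating $Me_i$ to the column of its representative. The matrix $J$ with entries $J_{ia}=\epsilon_i\ell_a^{-1/2}\mathbf 1\{i\in a\}$ has orthonormal columns, and its range contains that of $M$. Hence
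\[
\bM=J'MJ
\]
is an orthogonal projection of rank $r$, and $M=J\bM J'$. Let $\Z$ be the range of $\bM$, and set
\[
m_a=\bM_{aa}=\sum_{i\in a}(1-h_i),\qquad \Gamma=\diag(m_a),\qquad G=\bM\circ\bM .
\]
The matrix $G$ is symmetric and has nonnegative entries with row sums $m_a$. This, with a direct expansion, gives
\begin{equation}\label{eq-G}
\delta'G\delta=\|\bM\diag(\delta)\bM\|_F^2,\qquad 0\preceq G\preceq\Gamma\preceq I .
\end{equation}
For distinct classes define
\begin{equation}\label{eq-mba}
m_{b|a}=m_b-\bM_{ab}^2/m_a=\max\{z_b^2:\ z\in\Z,\ z_a=0,\ \|z\|\le1\}.
\end{equation}
Both expressions equal the $b$th diagonal entry of the projection onto $\{z\in\Z:z_a=0\}$. If $h_j^{(-i)}$ is the leverage of $j\in b$ after $i\in a$ has been deleted, then $m_{b|a}=\ell_b(1-h_j^{(-i)})$.

\begin{lemma}[Network representation]\label{lem-net}
In a two-way design, $m_{b|a}>0$ for all $a\ne b$. Moreover, the classes are the edges of a connected multigraph, possibly with loops, with the following property. If edge $a$ runs from $a^-$ to $a^+$, and
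\[
(\nabla\phi)_a=\ell_a^{-1/2}\{\phi(a^-)-\phi(a^+)\}
\]
for functions $\phi$ on the vertices, then $\Z=\ker\nabla'$. Equivalently, $z\in\Z$ if and only if $(z_a/\sqrt{\ell_a})_a$ is a circulation.
\end{lemma}

\begin{proof}
Draw each observation as an edge from its worker to its firm. Then $\ker D'$ is the space of circulations, which is spanned by signed indicators of cycles. Suppose two coordinates are proportional on this space. Evaluating them on a cycle through one of them shows that the factor is $\pm1$. Distinct classes therefore have non-proportional columns of $\bM$, and $m_{b|a}>0$.

Every cycle is a union of classes, so the edges that are not representatives form a forest. Contract this forest. A flow on the remaining edges with zero net inflow into each tree extends in exactly one way to a circulation. Restriction to the representatives is thus a bijection between the circulations of the two graphs. For a circulation $\theta$, the coordinate $(J'\theta)_a$ is $\sqrt{\ell_a}$ times the value of $\theta$ on the representative of $a$. Finally, glue the components together at one vertex, which does not change the circulations.
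\end{proof}

We regard this multigraph as an electrical network in which edge $a$ has resistance $\ell_a$.

\section{Variance Estimation Beyond HC2}\label{sec-var}

\subsection{The iterated estimators and their limits}

Define a stochastic matrix $K$ and three vectors by
\[
K_{ij}=M_{ij}^2/M_{ii},\qquad v_i=\tX_i^2,\qquad s_i=\sigma_i^2,\qquad \widehat s_i=\hu_i^2/M_{ii}.
\]
Apart from the effect of estimating $\beta_0$, the mean of $\widehat s$ is $Ks$, whereas $\Omega=v's$. Repeatedly subtracting the estimated bias leads to
\[
\hOmega_k=v'\sum_{j=0}^{k-1}(I-K)^j\,\widehat s\quad(1\le k<\infty),\qquad
\hOmega_\infty=v'(M\circ M)^+(\hu\circ\hu),
\]
where $+$ denotes the Moore--Penrose inverse. The estimator $\hOmega_1$ is HC2 computed with the FE leverages. The \emph{cross-leverage bias} at step $k$ is $B_k=v'(I-K)^ks$, and we put $B_\infty=0$.

\paragraph{Separation and concentration.}
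The bounds involve two numbers that do not depend on the outcome:
\[
\gamma=\min_{a\ne b}m_{b|a},\qquad H=\sum_a\Big(\sum_{i\in a}\tX_i^2/\htau^2\Big)^2 .
\]
We set $\gamma=1$ if there is only one class. In all cases $m_a\ge\gamma$. The number $H$ is the Herfindahl index of the identifying variation across classes. If leverage is bounded away from one, class sizes are bounded, and $H\to0$ is equivalent to the usual condition $\max_i\tX_i^2/\htau^2\to0$.

\begin{theorem}[Limits of the iterated estimators]\label{thm-main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\roman*)]
\item In every FE design and for every finite $k$,
\[
\E\big|\hOmega_k-(\Omega-B_k)\big|\le5\nu\,\htau^2\sqrt{kH/\min_a m_a}.
\]
\item In every two-way design and for every $k\in\{1,2,\dots,\infty\}$,
\[
\E\big|\hOmega_k-(\Omega-B_k)\big|\le C\nu\,\htau^2\sqrt{H/\gamma^{9}},\qquad
|B_k|\le\nu\,\htau^2\sqrt{rH/\gamma}\;e^{-c\gamma^9k}.
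\]
\end{enumerate}
\end{theorem}

For $k=1$, part (i) is a finite-sample form of the expansion in Cattaneo, Jansson and Newey (2018). The new content is part (ii), which follows from an inequality about the design alone.

\begin{theorem}[Separation and the smallest eigenvalue]\label{thm-gap}
In every two-way design,
\[
c\,\gamma^9\le\lambda_{\min}(G)\le2\gamma .
\]
If there are at least two classes, and $\gamma_0$ is the smallest nonzero value of $1-h_j^{(-i)}$ over $i\ne j$, then the smallest nonzero eigenvalue of $M\circ M$ lies in $[c\gamma_0^{10},\,2\gamma_0]$.
\end{theorem}

Thus the nonzero spectrum of $M\circ M$ stays away from zero if and only if the leverages $h_j^{(-i)}$ that differ from one stay away from one.

The idea behind the lower bound is as follows. If two cycles share only the edge $a$, the product of the two corresponding contrasts of the errors is unbiased for the variance attached to $a$. We construct such pairs of cycles at random from the electrical current around $a$. We then show that the pairs belonging to different edges do not overlap too much.

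\subsection{Three lemmas on electrical flows}

In this subsection the design is two-way. A flow \emph{runs downhill} if some function on the vertices, called its potential, decreases strictly in the direction of the flow along every edge that carries flow. A downhill unit flow is a mixture of paths, so it carries at most one unit on each edge.

\begin{lemma}[No edge carries almost all of the current]\label{lem-current}
Let $a$ be an edge that is not a loop, and put $\theta_b=\sqrt{\ell_a/\ell_b}\,\bM_{ab}/m_a$, so that $\theta_a=1$. Then $(\theta_b)_{b\ne a}$ is a downhill unit flow from $a^+$ to $a^-$, and $|\theta_b|\le1-\gamma$ for $b\ne a$.
\end{lemma}

\begin{proof}
Fix $b\ne a$. For $0\le t<1$, let $f^t$ minimize $\|z\|^2-tz_b^2$ over $z\in\Z$ with $z_a=1$. In particular $f^0=\bM e_a/m_a$. In the variables $\sqrt{\ell_a/\ell_{b'}}\,z_{b'}$, this problem minimizes energy over unit flows from $a^+$ to $a^-$ that avoid $a$, with the resistance of $b$ lowered to $(1-t)\ell_b$. By Thomson's principle the minimizer is the electrical current, which runs downhill by Ohm's law. This proves the first claim and shows that $\sqrt{\ell_a/\ell_b}\,|f_b^t|\le1$.

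Let $\Pi$ project onto $\{z\in\Z:z_a=0\}$. The first-order condition is $\Pi(f^t-tf_b^te_b)=0$. Since $\Pi f^0=0$ and $\Pi(f^t-f^0)=f^t-f^0$, we get $f^t=f^0+tf_b^t\,\Pi e_b$. Coordinate $b$ of this identity reads $f_b^0=(1-tm_{b|a})f_b^t$. Hence $|\theta_b|\le1-tm_{b|a}$, and we let $t\uparrow1$.
\end{proof}

\begin{lemma}[Two nearly disjoint random paths]\label{lem-paths}
Let $\theta$ be a downhill unit flow between two distinct vertices, and let $N\ge2$ be an integer. There is a random pair $(P_1,P_2)$ of source--sink paths, both following the direction of $\theta$, such that for all edges $b,b'$,
\[
\Pp(b\in P_1\cap P_2)=|\theta_b|^N,\qquad \Pp(b\in P_1\cup P_2)\le N|\theta_b|,
\]
\[
\Pp(b\in P_1,\ b'\in P_2)\le2N^2|\theta_b||\theta_{b'}| .
\]
\end{lemma}

\begin{proof}
\textbf{Construction.} Drop the edges without flow and orient the others so that $\theta_b>0$. Start at the source, and leave each vertex along an outgoing edge chosen with probability proportional to its flow. By induction down the potential, the resulting path uses $b$ with probability $\theta_b$. Draw $N$ independent such paths $\pi_1,\dots,\pi_N$, and call an edge \emph{common} if it lies on all of them.

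In the directed graph $\bigcup_i\pi_i$, give common edges capacity two and all other edges capacity one. If a source--sink cut has a single forward edge, every $\pi_i$ uses that edge. So every cut has capacity at least two. The integral max-flow min-cut theorem yields two directed paths $P_1,P_2$ in the union that share only common edges. We select them by any fixed rule.

Conversely, let $b$ be common. Choose a level strictly between the potentials of its ends that is not the potential of any vertex. Each $\pi_i$ crosses this level exactly once, namely along $b$. Hence every source--sink path in the union uses $b$. So $P_1\cap P_2$ is exactly the set of common edges. This proves the first two claims, and the third when $b=b'$.

\textbf{Distinct edges.} Let $b\ne b'$. The event that $b\in\pi_i$ and $b'\in\pi_j$ for some $i\ne j$ has probability at most $N^2\theta_b\theta_{b'}$. Suppose it fails, but $b\in P_1$ and $b'\in P_2$. Then both edges lie on a single $\pi_i$ and on no other path. Their order along $\pi_i$ is determined by the potential, and by symmetry we may assume that $b$ comes first. As $b'$ is not common, $b'\notin P_1$. So $P_1$ leaves $\pi_i$ between the two edges. Consequently, for some $j\ne i$, the following event occurs:
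\[
\mathcal A_{ij}=\{b,b'\in\pi_i,\text{ and }\pi_j\text{ visits a vertex of }\pi_i\text{ lying between }b\text{ and }b'\}.
\]

On pairs $(\pi_i,\pi_j)$ with $b\in\pi_i$, consider the map that exchanges the continuations of the two paths from the first vertex of $\pi_i$ after $b$ that lies on $\pi_j$. Such a vertex exists, because both paths end at the sink. The paths run downhill, so the exchange does not change this vertex, and the map is an involution. It preserves the multiset of edges used, hence also the probability of the pair. It sends $\mathcal A_{ij}$ into $\{b\in\pi_i,\ b'\in\pi_j\}$. Therefore $\Pp(\mathcal A_{ij})\le\theta_b\theta_{b'}$, and summing over $i\ne j$ completes the proof.
\end{proof}

Without the absolute values, the next bound would be immediate from \eqref{eq-G}. With them, the operator-norm bound of Gurel-Gurevich, Nachmias and Sachdeva (2026) would lose a factor $\log n$. We avoid the loss by using Stein's maximal theorem (Stein, 1970, Chapter~III) in the following form. If $(e^{-t\Lambda})_{t\ge0}$ is a semigroup of symmetric stochastic matrices and $p>1$, then
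\begin{equation}\label{eq-stein}
\sum_y\sup_{t>0}|(e^{-t\Lambda}f)(y)|^p\le C_p\sum_y|f(y)|^p ,
\end{equation}
where $C_p$ depends only on $p$.

\begin{lemma}[Overlap of currents]\label{lem-overlap}
For every vector $\delta$ indexed by the edges,
\[
\big\|\,|\bM|\diag(|\delta|)\,|\bM|\,\big\|_F\le C\|\delta\| .
\]
\end{lemma}

\begin{proof}
For a set $A$ of edges, let $Z_A=|\bM|\diag(\mathbf 1_A)|\bM|\succeq0$. We first show that
\begin{equation}\label{eq-S3}
\|Z_A\|_3\le C|A|^{1/3}.
\end{equation}

\textbf{Heat representation.} Let $A$ be nonempty and let $U$ be its set of endpoints, so $|U|\le2|A|$. For $f\in\R^U$, let $\mathcal Ef$ be the extension to all vertices that satisfies $\nabla'\nabla\mathcal Ef=0$ off $U$. By the maximum principle, each row $w_x$ of $\mathcal E$ is a probability vector on $U$. Put $R=\nabla\mathcal E$ and $\Lambda=R'R$. Then $\Lambda f$ is the restriction of $\nabla'\nabla\mathcal Ef$ to $U$. It follows that $\Lambda$ has zero row sums and nonpositive off-diagonal entries, so $e^{-t\Lambda}$ is symmetric and stochastic. For $y\in U$, the function $\phi_t^y=\mathcal Ee^{-t\Lambda}e_y$ takes values in $[0,1]$. The projection onto the range of $R$ is
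\[
R\Lambda^+R'=2\int_0^\infty Re^{-2t\Lambda}R'\,dt=2\sum_{y\in U}\int_0^\infty(\nabla\phi_t^y)(\nabla\phi_t^y)'\,dt .
\]

For $a\in A$ we can write $(I-\bM)e_a=\nabla\psi$, where $\nabla'\nabla\psi=\nabla'e_a$ vanishes off $U$. So the projection of $e_a$ onto the range of $\nabla$ lies in the smaller range of $R$, and it equals $R\Lambda^+R'e_a$. Define an operator $T$ from edge vectors to $L^2((0,\infty)\times U)$ by
\[
(Tz)(t,y)=\sum_b|(\nabla\phi_t^y)_b|\,z_b .
\]
We have shown that, entry by entry,
\begin{equation}\label{eq-dom}
|\bM|\diag(\mathbf 1_A)\le\diag(\mathbf 1_A)+2T^*T .
\end{equation}

\textbf{Two estimates.} Fix $p=13/12$, and let $g_{t,b}^y$ be the larger of the values of $\phi_t^y$ at the ends of $b$. Terms with $g_{t,b}^y=0$ have zero gradient and are omitted below. We claim that
\begin{equation}\label{eq-two}
\int_0^\infty\sum_b(\nabla\phi_t^y)_b^2\,(g_{t,b}^y)^{p-2}\,dt\le C\ \text{ for each }y,\qquad
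\sum_{y\in U}\sup_{t>0}(g_{t,b}^y)^p\le C\ \text{ for each }b .
\end{equation}
For the first bound, write $\phi=\phi_t^y$. Since $\nabla'\nabla\phi$ vanishes off $U$,
\[
-\frac{d}{dt}\sum_{x\in U}\phi(x)^p=p\,\langle\nabla(\phi^{p-1}),\nabla\phi\rangle\ge p(p-1)\sum_b(\nabla\phi)_b^2\,(g_{t,b}^y)^{p-2},
\]
by the mean value theorem and $p<2$. The sum on the left equals one at $t=0$, and integration gives the bound. For the second, note that $\phi_t^y(x)=(e^{-t\Lambda}w_x)(y)$ and $\sum_yw_x(y)^p\le1$. Apply \eqref{eq-stein} at both ends $x$ of $b$.

\textbf{Singular values of $T$.} Write $T=\sum_{j\ge0}T_j$, where $T_j$ keeps the terms with $2^{-j-1}<g_{t,b}^y\le2^{-j}$. On this range,
\[
g^{2-p}\le2^{-j(2-p)}\qquad\text{and}\qquad g^{2-p}\le2^{2(j+1)(p-1)}g^p .
\]
The first inequality and \eqref{eq-two} give $\|T_j\|_2^2\le C|U|\,2^{-j(2-p)}$. The second, with Cauchy--Schwarz, gives
\[
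(T_jz)(t,y)^2\le C\,2^{2j(p-1)}\Big(\sum_b(\nabla\phi_t^y)_b^2\,(g_{t,b}^y)^{p-2}\Big)\Big(\sum_bz_b^2\sup_{t'>0}(g_{t',b}^y)^p\Big).
\]
Integrate over $t$, then sum over $y$, using \eqref{eq-two} at each step. This yields $\|T_j\|_\infty\le C\,2^{j(p-1)}$. Therefore
\[
\|T_j\|_{12}^{12}\le\|T_j\|_\infty^{10}\,\|T_j\|_2^2\le C|U|\,2^{j(11p-12)}=C|U|\,2^{-j/12}.
\]
Summing the norms over $j$ gives $\|T^*T\|_6=\|T\|_{12}^2\le C|A|^{1/6}$. The quantity $\|B\|_6^6=\tr\{(B'B)^3\}$ is increasing in the entries of a nonnegative matrix $B$. So \eqref{eq-dom} implies $\|Z_A\|_3=\||\bM|\diag(\mathbf 1_A)\|_6^2\le C|A|^{1/3}$, which is \eqref{eq-S3}.

\textbf{General weights.} We also have $\|Z_A\|_1=\sum_{a\in A}m_a\le|A|$. By H\"older's inequality,
\[
\|Z_A\|_{3/2}\le\|Z_A\|_1^{1/2}\|Z_A\|_3^{1/2}\le C|A|^{2/3}.
\]
For integers $j$, let $A_j=\{a:2^{j-1}<|\delta_a|\le2^j\}$ and $q_j=4^j|A_j|$, so that $\sum_jq_j\le4\|\delta\|^2$. The squared Frobenius norm in the lemma is at most
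\begin{align*}
2\sum_{j\ge l}2^{j+l}\tr(Z_{A_j}Z_{A_l})
&\le2\sum_{j\ge l}2^{j+l}\|Z_{A_j}\|_{3/2}\|Z_{A_l}\|_3\\
&\le C\sum_{j\ge l}2^{-(j-l)/3}q_j^{2/3}q_l^{1/3}\le C\sum_jq_j ,
\end{align*}
where the last step uses $q_j^{2/3}q_l^{1/3}\le q_j+q_l$.
\end{proof}

\subsection{Proofs of the theorems and consequences for inference}

\begin{proof}[Proof of Theorem~\ref{thm-gap}]
With one class, $G=1$ and there is nothing to prove. Assume there are at least two.

\textbf{Upper bound.} Given $a\ne b$, take $\delta=e_b-(G_{ab}/G_{aa})e_a$. Then
\begin{equation}\label{eq-upper}
\delta'G\delta=m_b^2-\bM_{ab}^4/m_a^2=m_{b|a}\,(m_b+\bM_{ab}^2/m_a)\le2m_{b|a}.
\end{equation}
Since $\|\delta\|\ge1$, this gives $\lambda_{\min}(G)\le2\gamma$.

\textbf{Lower bound.} Let $N=2+\lceil\gamma^{-1}\log(2/\gamma^2)\rceil$, so that $(1-\gamma)^{N-2}\le\gamma^2/2$. For an edge $a$ that is not a loop, take $\theta$ from Lemma~\ref{lem-current} and $(P_1,P_2)$ from Lemma~\ref{lem-paths}. Each path forms a cycle with $a$. By Lemma~\ref{lem-net}, the random vectors
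\[
z^{(\iota)}_b=\sgn(\theta_b)\sqrt{\ell_b/\ell_a}\;\mathbf 1\{b\in P_\iota\cup\{a\}\},\qquad \iota=1,2,
\]
lie in $\Z$. Put $Q_a=\E[z^{(1)}z^{(2)\prime}]$. For a loop $a$ we have $\bM e_a=e_a$, and we put $Q_a=e_ae_a'$. In both cases $\bM Q_a\bM=Q_a$ and $(Q_a)_{aa}=1$. Because $\sqrt{\ell_b/\ell_a}\,|\theta_b|=|\bM_{ab}|/m_a$ and $m_a\ge\gamma$, the two lemmas give
\begin{align}
|(Q_a)_{bb'}|&\le2N^2\gamma^{-2}\,|\bM_{ba}|\,|\bM_{ab'}|&&\text{for all }b,b',\label{eq-Qentry}\\
0\le(Q_a)_{bb}&\le(1-\gamma)^{N-2}\,G_{ab}/m_a^2\le G_{ab}/2&&\text{for }b\ne a.\label{eq-Qdiag}
\end{align}
When exactly one of $b,b'$ equals $a$, \eqref{eq-Qentry} uses the bound on $\Pp(b\in P_1\cup P_2)$. For loops both inequalities are trivial.

Given $\delta$, let $Q=\sum_a\delta_aQ_a$. By \eqref{eq-Qdiag} and $G\preceq I$,
\[
\tr\{Q'\bM\diag(\delta)\bM\}=\sum_{a,b}\delta_a\delta_b(Q_a)_{bb}\ge\|\delta\|^2-\tfrac12|\delta|'G|\delta|\ge\tfrac12\|\delta\|^2 .
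\]
By \eqref{eq-Qentry} and Lemma~\ref{lem-overlap}, $\|Q\|_F\le CN^2\gamma^{-2}\|\delta\|$. Cauchy--Schwarz and \eqref{eq-G} now give $\delta'G\delta\ge c\gamma^4N^{-4}\|\delta\|^2$. Since $N\le C\gamma^{-5/4}$, we obtain $\lambda_{\min}(G)\ge c\gamma^9$.

\textbf{The unmerged matrix.} Let $F=J\circ J$. Then $M\circ M=FGF'$ and $F'F=\diag(1/\ell_a)$. The smallest nonzero eigenvalue of $M\circ M$ is therefore $\min_{\delta\ne0}\delta'G\delta/\sum_a\ell_a\delta_a^2$. We have $\gamma_0=\min_{a\ne b}m_{b|a}/\ell_b$, so \eqref{eq-upper} bounds this eigenvalue above by $2\gamma_0$. It is at least $c\gamma^9/\max_a\ell_a\ge c\gamma_0^{10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
\textbf{Merging twins.} With $F=J\circ J$, the matrix $F'$ takes class averages. Put
\[
\bar x=J'\tX,\qquad \bar v=\bar x\circ\bar x,\qquad \bar u=J'u,\qquad \bar s=F's,\qquad \bar K=\Gamma^{-1}G .
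\]
The $\bar u_a$ are independent and centered, with variances $\bar s_a\le\nu$ and fourth moments at most $3\nu^2$. Also $\|\bar v\|=\htau^2\sqrt H$. The merged residual is $\bar e=J'\hu=\bM\bar u-(\xi'\bar u)\xi$, where $\xi=\bar x/\htau$ is a unit vector in $\Z$. Direct substitution gives
\[
v=F\bar v,\qquad \hu\circ\hu=F(\bar e\circ\bar e),\qquad F'K=\bar KF',\qquad F'\widehat s=\Gamma^{-1}(\bar e\circ\bar e).
\]
If $G$ is invertible, we also have $F'(FGF')^+F=G^{-1}$.

Let $S=\Gamma^{-1/2}G\Gamma^{-1/2}$, whose spectrum lies in $[0,1]$ by \eqref{eq-G}. Let $\psi_k(x)=\sum_{j<k}(1-x)^j$ and $\psi_\infty(x)=1/x$. The identities above show that
\[
\hOmega_k=w'(\bar e\circ\bar e),\qquad w=\Gamma^{-1/2}\psi_k(S)\Gamma^{-1/2}\bar v,\qquad w'G\bar s=\Omega-B_k .
\]

\textbf{Sampling error.} With $W=\bM\diag(w)\bM$,
\[
\hOmega_k=\bar u'W\bar u-2(\xi'\bar u)(\xi'W\bar u)+(\xi'\bar u)^2\,\xi'W\xi .
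\]
The first term has mean $w'G\bar s$. Its variance is
\[
\sum_aW_{aa}^2\Var(\bar u_a^2)+2\sum_{a\ne b}W_{ab}^2\bar s_a\bar s_b\le3\nu^2\|W\|_F^2 .
\]
The other two terms have total expected absolute value at most $3\nu\|W\|_F$. Hence
\[
\E|\hOmega_k-(\Omega-B_k)|\le5\nu\|W\|_F,\qquad
\|W\|_F^2=w'Gw=\bar v'\Gamma^{-1/2}S\psi_k(S)^2\,\Gamma^{-1/2}\bar v .
\]
On $[0,1]$ we have $x\psi_k(x)^2\le\min(k,1/x)$. The bound by $k$ gives $\|W\|_F^2\le k\,\bar v'\Gamma^{-1}\bar v$, which proves (i). In a two-way design, the bound by $1/x$ and Theorem~\ref{thm-gap} give $\|W\|_F^2\le\bar v'G^{-1}\bar v\le C\gamma^{-9}\|\bar v\|^2$. This is the first inequality in (ii).

\textbf{Bias.} For finite $k$, $B_k=\bar v'\Gamma^{-1/2}(I-S)^k\Gamma^{1/2}\bar s$. Since $\Gamma\preceq I$, Theorem~\ref{thm-gap} gives $S\succeq c\gamma^9I$. Finally, $\|\Gamma^{-1/2}\bar v\|\le\htau^2\sqrt{H/\gamma}$ and $\|\Gamma^{1/2}\bar s\|\le\nu\sqrt{\tr\Gamma}=\nu\sqrt r$.
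\end{proof}

\begin{remark}[Recovering the HC0--HC3 limits]
At $k=1$ the centering in part (i) is
\[
\Omega-B_1=\sum_i\tX_i^2\{(1-h_i)\sigma_i^2+h_i\bar\sigma_i^2\},
\]
where $\bar\sigma_i^2$ is the average of $\sigma_j^2$ over $j\ne i$ with weights proportional to $M_{ij}^2$. Suppose that $\max_i|h_i-\rho|\to0$ with $\rho<1$, and that $\max_i\tX_i^2/\htau^2\to0$. Partialling out $X$ as well changes row $i$ of $M$ by a vector of length $|\tX_i|/\htau\to0$. So the display, once normalized, is the effective variance $\omega^2_{\rm eff}$ of Halkiewicz (2026a). Up to factors $1+o(1)$, HC0, HC1, HC2 and HC3 equal $\hOmega_1$ times $1-\rho$, $1$, $1$ and $1/(1-\rho)$. His four limits follow.
\end{remark}

\begin{remark}[When one step is enough]
In a two-way design, $B_1=0$ for all treatments and all variances if and only if $\gamma=1$. Indeed, $G$ is nonsingular, so by \eqref{eq-G} the vectors $z\circ z$ with $z\in\Z$ span the whole space. Thus $B_1$ vanishes identically exactly when $\bar K=I$, that is, when $\bM=I$. A balanced panel does not suffice. In a one-way panel with three periods and $X=(1,0,0)$ in each unit, $\Omega$ weights the periods in the ratio $4:1:1$, whereas $\Omega-B_1$ weights them in the ratio $2:1:1$.
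\end{remark}

\begin{corollary}[Size of the $t$-test]\label{cor-size}
Consider any sequence of two-way designs and treatments with $H/\gamma^9\to0$. Let Assumption~\ref{ass} hold with $\nu$ fixed and with the $\sigma_i^2$ bounded away from zero. If $k\ge C\gamma^{-9}\log(2r)$, which includes $k=\infty$, then
\[
\hOmega_k/\Omega\to_p1,\qquad \htau^2(\widehat\beta-\beta_0)\big/\hOmega_k^{1/2}\Rightarrow N(0,1).
\]
No condition is imposed on $\rho_n$, $\htau^2$ or $\alpha$.
\end{corollary}

\begin{proof}
The ratio $\Omega/\htau^2$ is bounded away from zero. The choice of $k$ gives $|B_k|\le\nu\htau^2\sqrt{H/\gamma}$, so Theorem~\ref{thm-main}(ii) proves the first claim. Next, $\htau^2(\widehat\beta-\beta_0)=\sum_a\bar x_a\bar u_a$ has variance $\Omega$. Its Lyapunov ratio $\sum_a\bar x_a^4\E\bar u_a^4/\Omega^2$ is $O(H)$. Lyapunov's theorem and Slutsky's lemma give the second claim.
\end{proof}

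\section{Worked Designs}\label{sec-designs}

\subsection{Designs with separation bounded away from zero}

When every worker is observed twice, the \emph{mobility graph} has the firms as vertices and one edge for each mover. Its conductance is $\varphi=\min_V|\partial V|/\min\{\operatorname{vol}V,\operatorname{vol}V^c\}$. Here $V$ ranges over nonempty proper sets of firms, $\partial V$ is the set of edges leaving $V$, and $\operatorname{vol}$ is the sum of degrees.

\begin{proposition}[Primitive conditions]\label{prop-prim}
Consider a two-way design.
\begin{enumerate}[label=(\roman*)]
\item If $\max_ih_i\le\bar h<1/2$, then $\gamma\ge1-2\bar h$.
\item Suppose each class is the intersection of two cycles of the worker--firm graph, possibly equal, each having at most $L$ observations. Then $\gamma\ge1/L$.
\item If every worker is observed twice and the mobility graph is $3$-edge-connected with conductance $\varphi$, then $\gamma\ge\varphi^2/37$.
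\end{enumerate}
\end{proposition}

\begin{proof}
(i) A $2\times2$ principal block of $I-M$ is positive semidefinite with trace at most $2\bar h$. The corresponding block of $M$ therefore has eigenvalues at least $1-2\bar h$. So there are no twins, and the Schur complements in \eqref{eq-mba} are at least $1-2\bar h$.

(ii) Given $a\ne b$, one of the two cycles through $b$ avoids $a$. Use its normalized signed indicator in \eqref{eq-mba}.

(iii) A worker's two observations are twins. Merging them gives the mobility graph with equal resistances, plus a loop for each stayer. If $b$ is a stayer, then $m_{b|a}=1$. If $b$ is a mover, \eqref{eq-mba} gives $m_{b|a}=1/(1+R_{\rm eff})$, where $R_{\rm eff}$ is the effective resistance between the ends $x,y$ of $b$ in the unit-resistance graph without $a$ and $b$. Removing two edges leaves each cut with at least a third of its edges, so that graph has conductance at least $\varphi/3$. By Cheeger's inequality, its normalized Laplacian has spectral gap $\lambda_2\ge\varphi^2/18$. Hence
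\[
R_{\rm eff}\le(1/\deg x+1/\deg y)/\lambda_2\le36/\varphi^2 .
\]
In particular, different workers are not twins. The bound follows because $\varphi\le1$.
\end{proof}

Part (i) is the leverage condition of Cattaneo, Jansson and Newey (2018). The $3\times3$ subpanel condition of Jing and Mikusheva (2026) implies (ii) with $L=4$. Part (ii) does not limit how many of the cycles pass through a given observation.

In part (iii) every leverage is at least $1/2$ and there is no $3\times3$ subpanel, so neither earlier condition applies. For example, let the mobility graph be a simple $3$-regular, $3$-edge-connected expander, with no stayers. Then $\rho_n\to5/6$ and $\gamma$ is bounded away from zero. Replacing each mover by a chain with a common even number of observations leaves $\bM$, and hence $\gamma$, unchanged. Corollary~\ref{cor-size} therefore covers designs in which all leverages tend to one and $r$ grows arbitrarily slowly with $n$.

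\subsection{Limits on all estimators}

Say that \emph{error $\varepsilon$ is unavoidable} for $(X,D)$ if the following holds. For every estimator $\widetilde\Omega$, there are fixed effects $\alpha$ and independent Gaussian errors with variances in $[1/2,3/2]$ under which $\Pp(|\widetilde\Omega-\Omega|\ge\varepsilon\htau^2)\ge1/4$. The estimator need not be quadratic or invariant, and it may use the value of $\beta_0$.

\begin{lemma}[Two-point bound]\label{lem-two}
Let $\Delta=\diag(\delta)$, where $\delta\in\R^n$, $\max_i|\delta_i|\le1/2$ and $\|M\Delta M\|_F^2\le1/2$. Then error $|v'\delta|/(2\htau^2)$ is unavoidable.
\end{lemma}

\begin{proof}
Take $\beta_0=0$ and give $D\alpha$ the prior $N(0,t(I-M))$. Under the error covariances $I$ and $I+\Delta$, the outcome has laws $N(0,\Sigma_t)$ and $N(0,\Sigma_t+\Delta)$, where $\Sigma_t=I+t(I-M)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback--Leibler divergence of the second law from the first is at most $\frac12\|\Sigma_t^{-1/2}\Delta\Sigma_t^{-1/2}\|_F^2$. As $t\to\infty$, $\Sigma_t^{-1/2}\to M$, so the divergence is eventually below $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

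The two values of $\Omega$ differ by $v'\delta$. Under one of the two laws, therefore, $\widetilde\Omega$ errs by at least $|v'\delta|/2$ with probability at least $1/4$. That probability is an average over $\alpha$, so the bound holds for some $\alpha$.
\end{proof}

\begin{proposition}[Sharpness]\label{prop-lower}\hfill
\begin{enumerate}[label=(\roman*)]
\item For every design and treatment, error $\sqrt H/4$ is unavoidable.
\item For each $q\ge2$ there is a two-way design and a treatment with $h_i\equiv\frac12-\frac1{4q}$, $H=1/(2q)$ and $\gamma=2/(2q+1)$, for which error $1/4$ is unavoidable.
\item For each $q\ge2$ there is a three-way design and a treatment with $\max_ih_i\le23/24$, $H=1/q$ and $\gamma\ge1/6$, for which error $1/8$ is unavoidable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take $\delta_i=\bar v_a/(2\|\bar v\|)$ for $i\in a$. Then $\|M\Delta M\|_F^2\le1/4$ by \eqref{eq-G}, and $v'\delta=\htau^2\sqrt H/2$.

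In the other two parts, $z'\Delta z$ will be a product of two linear forms on $\ker D'$. Then $M\Delta M$ has rank at most two and operator norm at most $1/2$, so Lemma~\ref{lem-two} applies.

(ii) Take $q$ workers and $q$ firms. Observe worker $j$ twice at firm $j$ and twice at firm $j+1$ modulo $q$. The dummies have rank $2q-1$, and all $4q$ leverages are equal by symmetry. Reverse the signs of the observations in the matches $(j,j+1)$. In these coordinates, $\ker D'$ consists of the vectors $(z_{l1},z_{l2})_{l\le2q}$ for which $z_{l1}+z_{l2}$ has the same value $g$ in every match $l$.

By \eqref{eq-mba}, $m_{b|a}=\{1+(2q-1)/2\}^{-1}$ within a match, and $m_{b|a}\ge1/2$ across matches. This gives the stated $\gamma$. Let $X$ have coordinates $(1,0)$ and let $\delta=(1/2,-1/2)$ in each match. Then $H=1/(2q)$, $v'\delta=\htau^2/2$, and
\[
z'\Delta z=\tfrac12\,g\sum_l(z_{l1}-z_{l2}).
\]

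(iii) Use the first two factors to form $4q$ disjoint $2\times2$ panels. On each panel, a vector orthogonal to these dummies has the form $(y,-y,-y,y)$. Label the free values $y_{l1},\dots,y_{l4}$ for $l\le q$, and put $g_l=y_{l3}-y_{l1}-y_{l2}$. We use the third factor to impose
\[
y_{l1}-y_{l2}-y_{l4}=0\quad(l\le q),\qquad g_l-g_{l+1}=0\quad(l<q).
\]
Each variable occurs at most twice with each sign. We can therefore give each equation its own cell, containing one observation of the appropriate sign for each term, without using any observation twice. The remaining observations form one last cell, whose dummy is redundant. Thus $\ker D'$ is described by
\[
y_{l3}=y_{l1}+y_{l2}+g,\qquad y_{l4}=y_{l1}-y_{l2},
\]
with $g$ common to all $l$.

For any single $l$, this space contains $(0,1,1,-1)$, $(1,0,1,1)$, $(1,-1,0,2)$ and $(1,1,2,0)$, extended by zeros. These vectors show that the twin classes are the panels. By \eqref{eq-mba} they also show that $\gamma\ge1/6$, and hence that $1-h_i\ge1/24$. Let $X$ correspond to $y_{l\cdot}=(0,0,1,0)$ for all $l$. Let $\delta$ equal $-1/2,-1/2,1/4,1/4$ on the four panels with index $l$. Then $H=1/q$, $v'\delta=\htau^2/4$, and
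\[
z'\Delta z=\sum_l\big(y_{l3}^2+y_{l4}^2-2y_{l1}^2-2y_{l2}^2\big)=g\sum_l(2y_{l1}+2y_{l2}+g).\qedhere
\]
\end{proof}

\begin{remark}[Minimax rate]
Consider two-way designs with $\gamma$ bounded away from zero. Part (i) and Theorem~\ref{thm-main}(ii) show that the minimax error for $\Omega/\htau^2$ is of order $\sqrt H$ for each $(X,D)$, and that $\hOmega_\infty$ attains it. Uniformly consistent estimation is therefore possible if and only if $H\to0$. The lower bounds use unrestricted fixed effects, so they do not conflict with Jochmans (2022).
\end{remark}

\section{Discussion}\label{sec-disc}

Uniform leverage makes the limits of HC0--HC3 easy to write down, but it does not decide whether the score variance can be recovered. The design in Proposition~\ref{prop-lower}(ii) has uniform leverage below $1/2$ and admits no uniformly consistent estimator. The chained expander designs have leverage tending to one and admit a rate-optimal estimator. The two cases differ in their separation. For applied work with two-way effects, this suggests reporting $\gamma$ and $H$ together with a standard error based on $\hOmega_\infty$. That estimator can be negative in finite samples, although under the conditions of Corollary~\ref{cor-size} this has vanishing probability.

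Several questions remain. We do not know the best exponent in the lower bound of Theorem~\ref{thm-gap}. Accordingly, $H/\gamma^9\to0$ suffices for consistency, while Proposition~\ref{prop-lower}(ii) shows only that $H/\gamma=O(1)$ does not. The constant $c$ produced by our proof is very small, and under the $3\times3$ subpanel condition the explicit bound $1/972$ of Jing and Mikusheva (2026) is numerically better. Finally, those authors also give sufficient conditions under one-way and two-way clustering. We have treated independent errors only, and do not obtain a matching characterization for clustered errors.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brown, F. (2023). Bordifications of the moduli spaces of tropical curves and abelian varieties, and unstable cohomology of $\mathrm{GL}_g(\mathbb Z)$ and $\mathrm{SL}_g(\mathbb Z)$. arXiv:2309.12753.

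Caporaso, L. and F. Viviani (2010). Torelli theorem for graphs and tropical curves. \emph{Duke Mathematical Journal} 153, 129--171.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

Cribari-Neto, F., S. L. P. Ferrari and G. M. Cordeiro (2000). Improved heteroscedasticity-consistent covariance matrix estimators. \emph{Biometrika} 87, 907--918.

Gurel-Gurevich, O., A. Nachmias and S. Sachdeva (2026). A tight bound on localization of electrical flows. Preprint.

Halkiewicz, S. M. S. (2026a). Variance estimation for saturated fixed-effect specifications. arXiv:2607.05215.

Halkiewicz, S. M. S. (2026b). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

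Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64, 841--851.

Jing, B. and A. Mikusheva (2026). Variance estimation with multi-way clustering and many regressors. arXiv:2612.28905.

Jochmans, K. (2022). Heteroscedasticity-robust inference in linear regression models with many covariates. \emph{Journal of the American Statistical Association} 117, 887--896.

Jochmans, K. and M. Weidner (2019). Fixed-effect regressions on network data. \emph{Econometrica} 87, 1543--1560.

Karlin, S. and J. McGregor (1959). Coincidence probabilities. \emph{Pacific Journal of Mathematics} 9, 1141--1164.

Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Lindstr\"om, B. (1973). On the vector representations of induced matroids. \emph{Bulletin of the London Mathematical Society} 5, 85--90.

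Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. \emph{Journal of the American Statistical Association} 65, 161--172.

Schild, A., S. Rao and N. Srivastava (2018). Localization of electrical flows. \emph{Proceedings of the 29th ACM--SIAM Symposium on Discrete Algorithms}, 1577--1584.

Stein, E. M. (1970). \emph{Topics in Harmonic Analysis Related to the Littlewood--Paley Theory}. Princeton University Press.

Stock, J. H. and M. W. Watson (2008). Heteroskedasticity-robust standard errors for fixed effects panel data regression. \emph{Econometrica} 76, 155--174.

Verdier, V. (2020). Estimation and inference for linear models with two-way fixed effects and sparsely matched data. \emph{Review of Economics and Statistics} 102, 1--16.
\endgroup

\end{document}
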